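\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}_2}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for the Hager-Zhang\\
Conjugate Gradient Method for Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the global convergence
theorem of Raushan, Ghosh and Peng for the Hager-Zhang method in set
optimization. The usual argument estimates sums of steps and products of
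conjugate parameters over blocks of iterations. We replace it by a one-step
inequality for the potential $\log\|d_k\|-M\,d_k^{\top}x_k/\|d_k\|$. No
Zoutendijk condition is needed. As in the original theorem, the line search is
the standard Wolfe search, the ordering cone need not be finitely generated,
and no regularity is assumed. The original proof tacitly takes the Lipschitz
constant $\kappa$ of the scalarizing function to be at most one, and it
requires the Hager-Zhang constant to satisfy $\mu>1/2$. Our proof applies
whenever $\mu>\kappa^2/4$. A separate example shows that the conclusion is false
for every other choice of parameters.
\end{abstract}

\section{Introduction}

In set optimization the value of the objective is a set, and values are
compared by a pre-order. Let $K\subset\R^m$ be a closed, convex, solid and
pointed cone. The lower set pre-order and its strict version are
\[
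U\preceq^{\ell}V\iff V\subseteq U+K,\qquad
U\prec^{\ell}V\iff V\subseteq U+\operatorname{int}(K).
\]
Given continuously differentiable $f^1,\dots,f^p:\R^n\to\R^m$, we study the
problem
\begin{equation}\label{sop}
\preceq^{\ell}\text{-}\min_{x\in\R^n}F(x),\qquad
F(x):=\{f^1(x),\dots,f^p(x)\}.
\end{equation}
Vector optimization is the case $p=1$.

Hager and Zhang \cite{HZ} introduced their conjugate gradient method for scalar
problems in 2005. Lucambio P\'erez and Prudente \cite{LP18} carried nonlinear
conjugate gradient methods over to vector optimization. Vector versions of the
Hager-Zhang method were then given by Gon\c{c}alves and Prudente \cite{GP} and
by Hu et al.\ \cite{Hu}. For \eqref{sop}, Bouza et al.\ \cite{BQT} developed
steepest descent, and Ghosh et al.\ \cite{GRPY} treated several classical
conjugate parameters. Recently, Raushan et al.\ \cite{RGP} formulated a
Hager-Zhang method for \eqref{sop}. Their main result
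\cite[Theorem 4.3]{RGP} is that $\liminf_k\|u_k\|=0$, where $u_k$ is the
steepest descent direction at the iterate $x_k$.

Their proof follows the scheme of Gilbert and Nocedal \cite{GN}, in the form
given to it in \cite{HZ}. Suppose that $\|u_k\|$ stays away from zero. One
proves sufficient descent and the bound $\beta_k\le M\|x_k-x_{k-1}\|$ on the
conjugate parameter. Four further stages follow:
\begin{enumerate}[(i)]
\item a Zoutendijk condition, which gives $\sum_k\|d_k\|^{-2}<\infty$ for the
search directions $d_k$;
\item square summability of the increments of $d_k/\|d_k\|$;
\item a bound on the distance travelled in each late block of iterations, for a
suitably chosen block length;
\item an estimate of products of the $\beta_k$ over these blocks, which is
inserted in the unrolled recursion for $\|d_k\|^2$ and contradicts (i).
\end{enumerate}
Stages (i) and (ii) are carried out in \cite{RGP}, and the rest is referred to
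\cite[Theorem 2]{GP}. The Gilbert-Nocedal framework also underlies more recent
analyses of related methods, such as \cite{Robust}.

The aim of this work is to remove these four stages. We keep the two preliminary
estimates, whose method is due to \cite{HZ} and was adapted in \cite{Hu,RGP}. We
also keep the observation of \cite{GN} that long directions turn slowly when
$\beta_k\ge0$. The new ingredient is the potential in Lemma~\ref{key}, which we
have not found in the literature. It shows in a few lines that $\|d_k\|$ cannot
tend to infinity, whereas the Wolfe conditions immediately force it to do so.

One point in the statement needs correction. In \cite{RGP}, the scalarizing
function is built from an arbitrary $e\in\operatorname{int}(K)$, and any
constant $\mu>1/2$ is allowed in the conjugate parameter. However,
\cite[Lemma 4.1]{RGP} presupposes that the Lipschitz constant $\kappa$ of that
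function is at most $1$, and this depends on $K$ and $e$. We prove the theorem
for all $\mu>\kappa^2/4$. This includes the whole range $\mu>1/2$ when
$\kappa\le1$, and even when $\kappa\le\sqrt2$. For every $K$, $e$ and
$0<\mu\le\kappa^2/4$ we give a counterexample. Hence our proof covers every choice
of parameters for which the statement in \cite{RGP} is true.

Section~\ref{s2} fixes the notation, and Section~\ref{s3} describes the line
search and the method. Section~\ref{s4} contains the convergence proof. The
counterexample is in Section~\ref{s5} and plays no part in that proof.
Section~\ref{s6} concludes. No result from the cited papers is assumed.

\section{Preliminaries and terminologies}\label{s2}

We write $[p]:=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean norm. The
Jacobian of $f^i$ is $Jf^i(x)=\nabla f^i(x)^{\top}\in\R^{m\times n}$. For
$A\in\R^{m\times n}$, put $\|A\|_{2,\infty}:=\max_{\|d\|\le1}\|Ad\|_\infty$.
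This is at most the spectral norm of $A$.

Fix $e\in\operatorname{int}(K)$, and let $K^*$ be the dual cone. The
Drummond-Svaiter scalarizing function \cite{DS}, with the generator used in
\cite{RGP}, is
\[
\phi(y):=\max_{w\in C}w^{\top}y,\qquad C:=\{w\in K^*\mid w^{\top}e=1\}.
\]
If $K$ contains the ball of radius $r>0$ about $e$, then $w^{\top}e\ge r\|w\|$
on $K^*$. So $C$ is compact and generates $K^*$. The function $\phi$ is
sublinear and monotone with respect to $K$, and $\phi(y+te)=\phi(y)+t$ for
$t\in\R$. Since $K^{**}=K$, we have $\phi(y)\le0$ exactly when $y\in-K$. Set
\[
\kappa:=\max_{\|y\|_\infty=1}\phi(y)=\max_{w\in C}\|w\|_1,
\qquad\text{so that}\qquad
|\phi(y)-\phi(y')|\le\kappa\|y-y'\|_\infty .
\]
For $K=\R^m_+$ and $e=(1,\dots,1)^{\top}$ we have $\kappa=1$. For any cone,
replacing $e$ by $\kappa e$ makes the constant equal to $1$.

\begin{definition}[\cite{BQT,RGP}]
An element $y\in F(x)$ is \emph{minimal} if $F(x)\cap(y-K)=\{y\}$. Enumerate the
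minimal elements as $y_1,\dots,y_{\omega(x)}$. The \emph{partition set} $P_x$
consists of the tuples $a\in[p]^{\omega(x)}$ with $f^{a_j}(x)=y_j$ for all $j$.
The point $x$ is \emph{stationary} if $\max_j\phi(Jf^{a_j}(x)d)\ge0$ for all
$a\in P_x$ and $d\in\R^n$.
\end{definition}

Since $F(x)$ is finite and $K$ is pointed,
\begin{equation}\label{dom}
F(x)\subseteq\{f^{a_j}(x)\}_j+K\qquad\text{for all }a\in P_x.
\end{equation}
At an iterate $x_k$, choose
\begin{equation}\label{sub}
(a_k,u_k)\in\operatorname*{argmin}_{(a,u)\in P_{x_k}\times\R^n}
\Big\{\max_j\phi\big(Jf^{a_j}(x_k)u\big)+\tfrac12\|u\|^2\Big\}.
\end{equation}
A minimizer exists because $P_{x_k}$ is finite and the objective is strongly
convex in $u$. We abbreviate
\[
h_k(x,d):=\max_j\phi\big(Jf^{a_{k,j}}(x)d\big).
\]
This function is continuous, and it is sublinear in $d$. The following facts are
standard.

\begin{lemma}\label{basic}
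\leavevmode
\begin{enumerate}[(i)]
\item $h_k(x_k,u_k)=-\|u_k\|^2$ and
$\|u_k\|\le\kappa\max_i\|Jf^i(x_k)\|_{2,\infty}$.
\item If the entry $i$ of $a_k$ attains the maximum in $h_k(x,d)$, then for
every $x'$,
\[
h_k(x,d)-h_k(x',d)\le\kappa\,\|Jf^i(x)-Jf^i(x')\|_{2,\infty}\|d\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto t\,h_k(x_k,u_k)+\frac12t^2\|u_k\|^2$ on $(0,\infty)$ is
minimal at $t=1$, which gives the identity in (i). The bound then follows from
$|\phi(y)|\le\kappa\|y\|_\infty$. In (ii), the left side is at most
$\phi(Jf^i(x)d)-\phi(Jf^i(x')d)$.
\end{proof}

In particular, the optimal value in \eqref{sub} is $-\frac12\|u_k\|^2$, and
$x_k$ is stationary exactly when $u_k=0$.

\section{Wolfe line searches and Hager-Zhang method}\label{s3}

Given a direction $d_k$ at $x_k$, put $D_k:=-h_k(x_k,d_k)$. It is a
\emph{$K$-descent direction} if $D_k>0$.

\begin{definition}[\cite{RGP}]
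Let $0<\rho<\sigma<1$ and $D_k>0$. A step length $\alpha>0$ satisfies the
\emph{standard Wolfe conditions} if
\begin{subequations}\label{wolfe}
\begin{gather}
F(x_k+\alpha d_k)\preceq^{\ell}\{f^{a_{k,j}}(x_k)-\rho\alpha D_ke\}_j
\prec^{\ell}F(x_k),\label{armijo}\\
h_k(x_k+\alpha d_k,d_k)\ge-\sigma D_k.\label{curv}
\end{gather}
\end{subequations}
\end{definition}

The second relation in \eqref{armijo} always holds, by \eqref{dom}. For
completeness we show that Wolfe steps exist. We use the first-crossing argument
that appears, for vector problems, in \cite[Proposition 2.3]{LP26}.

\begin{proposition}\label{exist}
If $D_k>0$ and $\{x\mid F(x)\preceq^{\ell}F(x_k)\}$ is bounded, then some
$\alpha>0$ satisfies \eqref{wolfe}.
\end{proposition}

\begin{proof}
Let $I$ be the set of $\alpha>0$ such that $h_k(x_k+td_k,d_k)<-\sigma D_k$ for
all $t\in[0,\alpha)$. It is nonempty by continuity. For $\alpha\in I$, $w\in C$
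and any entry $i$ of $a_k$, integration gives
$w^{\top}\big(f^i(x_k+\alpha d_k)-f^i(x_k)\big)\le-\rho\alpha D_k$. Thus
\eqref{armijo} holds on $I$, and so $I$ is bounded. Its supremum belongs to $I$
and satisfies \eqref{curv} by maximality.
\end{proof}

The search directions of \cite{RGP} are $d_0:=u_0$ and, for $k\ge1$,
\begin{equation}\label{dir}
d_k:=u_k+\beta_kd_{k-1},\qquad
\beta_k:=\max\Big\{0,\ \frac{\cH_1}{\Delta_k}
-\mu\,\tH\frac{Y_k^2}{\Delta_k^2}\Big\},
\end{equation}
where $\mu>0$ is a constant and
\begin{align*}
\cH_1&:=h_k(x_{k-1},u_k)-h_k(x_k,u_k),&
\cH_2&:=h_{k-1}(x_k,d_{k-1}),\\
\tH&:=\max\{\cH_2,\,h_k(x_k,d_{k-1})\},&
\Delta_k&:=\cH_2-h_{k-1}(x_{k-1},d_{k-1}),\\
Y_k&:=\|Jf^{i}(x_k)-Jf^{i}(x_{k-1})\|_{2,\infty}.
\end{align*}
Here $i$ is an entry of $a_k$ that attains the maximum in $h_k(x_{k-1},u_k)$.
In \cite{RGP}, $\Delta_k$ is written $\cH_2-\cH_3$.

\begin{algo}[Hager-Zhang method for \eqref{sop}, \cite{RGP}]\label{alg}
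Given $x_0\in\R^n$, repeat for $k=0,1,\dots$:
\begin{enumerate}[Step 1.]
\item Compute $(a_k,u_k)$ from \eqref{sub}, and stop if $u_k=0$.
\item Put $d_k:=u_k$ if $k=0$, and otherwise compute $d_k$ from \eqref{dir}.
\item Take any $\alpha_k>0$ satisfying \eqref{wolfe}, and put
$x_{k+1}:=x_k+\alpha_kd_k$.
\end{enumerate}
\end{algo}

Suppose that iteration $k-1$ has been completed with $D_{k-1}>0$. Then
\eqref{curv} gives
\begin{equation}\label{den}
\Delta_k\ge(1-\sigma)D_{k-1}>0,\qquad
-\tH\le\sigma D_{k-1}\le\frac{\Delta_k}{1-\sigma}.
\end{equation}
So $\beta_k$ is defined. Lemma~\ref{basic}(ii) gives
$\cH_1\le\kappa Y_k\|u_k\|$, and therefore
\begin{equation}\label{beta}
\beta_k=0\qquad\text{or}\qquad
0<\beta_k\le\kappa\|u_k\|\frac{Y_k}{\Delta_k}-\mu\,\tH\frac{Y_k^2}{\Delta_k^2}.
\end{equation}

\section{Convergence analysis}\label{s4}

We use two assumptions.

\begin{assumption}\label{A1}
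The level set $\cL:=\{x\mid F(x)\preceq^{\ell}F(x_0)\}$ is bounded.
\end{assumption}

\begin{assumption}\label{A2}
There is $L>0$ such that $\|Jf^i(x)-Jf^i(x')\|_{2,\infty}\le L\|x-x'\|$ for all
$x,x'\in\cL$ and $i\in[p]$.
\end{assumption}

These follow from Assumptions 4.1 and 4.2 of \cite{RGP}. The lower bound in
Assumption 4.3 of that paper need not be imposed separately. We begin with
sufficient descent, which is proved by completing the square as in
\cite{HZ,Hu,RGP}.

\begin{lemma}\label{descent}
Let $\mu>\kappa^2/4$, and let Assumption~\ref{A1} hold. Then
Algorithm~\ref{alg} is well defined, its iterates lie in $\cL$, and
$D_k\ge\big(1-\frac{\kappa^2}{4\mu}\big)\|u_k\|^2$.
\end{lemma}

\begin{proof}
We use induction on $k$, starting from $x_0\in\cL$ and $D_0=\|u_0\|^2$. For
$k\ge1$, sublinearity and Lemma~\ref{basic}(i) give
$D_k\ge\|u_k\|^2-\beta_k\tH$. This suffices unless $\beta_k$ and $\tH$ are both
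positive. In that case \eqref{beta}, with $t:=\tH Y_k/\Delta_k$, yields
\[
\beta_k\tH\le\kappa\|u_k\|t-\mu t^2\le\frac{\kappa^2}{4\mu}\|u_k\|^2 .
\]
Thus $D_k>0$ unless the algorithm has stopped. Proposition~\ref{exist} then
provides a step length, and $x_{k+1}\in\cL$ by \eqref{armijo}.
\end{proof}

The next lemma replaces the block argument. It does not involve the objective
or the line search.

\begin{lemma}\label{key}
Let $\{x_k\}$ and $\{u_k\}$ be bounded sequences in $\R^n$, and let $M>0$.
Suppose that for all $k$,
\[
x_{k+1}=x_k+\alpha_kd_k,\quad \alpha_k>0,\qquad
d_{k+1}=u_{k+1}+\beta_{k+1}d_k,\quad 0\le\beta_{k+1}\le M\|x_{k+1}-x_k\|.
\]
Then $\|d_k\|$ does not tend to infinity.
\end{lemma}

\begin{proof}
Suppose that it does. For large $k$, put
\[
r_k:=\frac{d_k}{\|d_k\|},\qquad
q_k:=\frac{\beta_{k+1}\|d_k\|}{\|d_{k+1}\|},\qquad
E_k:=\log\|d_k\|-M\,r_k^{\top}x_k .
\]
Since $\{x_k\}$ is bounded, $E_k\to+\infty$. Also,
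$r_{k+1}-q_kr_k=u_{k+1}/\|d_{k+1}\|\to0$. The $r_k$ are unit vectors and
$q_k\ge0$, so $q_k\to1$, and hence $r_{k+1}-r_k\to0$. In particular,
$\beta_{k+1}>0$ for large $k$. As the step $x_{k+1}-x_k$ points along $r_k$,
\[
\log\beta_{k+1}\le\beta_{k+1}-1\le M\,r_k^{\top}(x_{k+1}-x_k)-1 .
\]
Since $\log\|d_{k+1}\|-\log\|d_k\|=\log\beta_{k+1}-\log q_k$, we obtain
\[
E_{k+1}-E_k\le-1-\log q_k+M(r_k-r_{k+1})^{\top}x_{k+1}=-1+o(1).
\]
This contradicts $E_k\to+\infty$.
\end{proof}

Global convergence now follows directly.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\mu>\kappa^2/4$. Then
Algorithm~\ref{alg} either stops at a stationary point or generates an infinite
sequence with
\[
\liminf_{k\to\infty}\|u_k\|=0 .
\]
In particular, for each $\varepsilon>0$ the test $\|u_k\|<\varepsilon$ is met
after finitely many iterations.
\end{theorem}

\begin{proof}
Otherwise the sequence is infinite and, by Lemma~\ref{descent}, there is
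$\delta>0$ with $D_k\ge\delta$ for all $k$. The iterates lie in the bounded set
$\cL$. By continuity, $f^i(x_k)$ and $Jf^i(x_k)$ are bounded. Hence so are $Y_k$
and, by Lemma~\ref{basic}(i), $u_k$. From \eqref{den}, \eqref{beta} and
Assumption~\ref{A2}, there is a constant $M$ such that
\[
0\le\beta_k\le\frac{Y_k}{(1-\sigma)\delta}
\Big(\kappa\|u_k\|+\frac{\mu Y_k}{1-\sigma}\Big)\le M\|x_k-x_{k-1}\|.
\]
So Lemma~\ref{key} applies.

On the other hand, \eqref{armijo} and \eqref{dom} show that the bounded sequence
$\psi_k:=\min_{i\in[p]}\phi(f^i(x_k))$ satisfies
$\psi_{k+1}\le\psi_k-\rho\delta\alpha_k$. Thus $\alpha_k\to0$. By \eqref{den},
Lemma~\ref{basic}(ii) and Assumption~\ref{A2},
\[
(1-\sigma)\delta\le\Delta_{k+1}=h_k(x_{k+1},d_k)-h_k(x_k,d_k)
\le\kappa L\,\alpha_k\|d_k\|^2 .
\]
Therefore $\|d_k\|\to\infty$, contrary to Lemma~\ref{key}.
\end{proof}

\begin{remark}\label{star}
Lemma~\ref{key} remains true if
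$0\le\beta_{k+1}\le\theta+M\|x_{k+1}-x_k\|$ with $\theta<1$. One only replaces
$-1$ by $\theta-1$ in the last two estimates of its proof. Property~$(*)$ of
\cite{GN} provides $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ always, and
$|\beta_k|\le1/(2b)$ when $\|x_k-x_{k-1}\|\le\lambda$. For nonnegative
parameters, this gives the bound above with $\theta=1/2$ and $M=b/\lambda$.
\end{remark}

\section{Sharpness of the parameter range}\label{s5}

We now show that the condition $\mu>\kappa^2/4$ excludes only parameters for
which the theorem is false. Such parameters are allowed in \cite{RGP}. For
instance, take the cone $\{y\in\R^2\mid y_1/3\le y_2\le3y_1\}$ with
$e=(1,1)^{\top}$ and $\mu=1$, as in some experiments there. Then $C$ is the
segment from $(-\frac12,\frac32)^{\top}$ to $(\frac32,-\frac12)^{\top}$, so
$\kappa=2$. Our example concerns the worst case over objectives and Wolfe steps,
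and it does not call the reported computations into question.

We prescribe a nearly periodic orbit and then fit an objective to it, an idea
that goes back to Powell \cite{Powell}. Nonconvergence examples for other vector
conjugate gradient methods are given in \cite{LP26}.

\begin{proposition}\label{sharp}
Let $K$, $e$ and $0<\rho<\sigma<1$ be arbitrary, and let $0<\mu\le\kappa^2/4$.
There is a problem \eqref{sop} with $n=2$ and $p=3$ on which
Algorithm~\ref{alg} has an infinite run with $D_k>0$ for all $k$ and $\|u_k\|=1$
for all $k\ge1$. The functions $f^i$ are smooth and bounded below with respect
to $K$, their Jacobians are globally Lipschitz, and $\cL$ is bounded. Thus all
three assumptions of \cite{RGP} hold.
\end{proposition}

\begin{proof}
By the intermediate value theorem, there is $\eta\in(1,2]$ with
$\mu\eta^2/\kappa^2=\eta-1$. Choose $s\in\R^m$ with $\|s\|_\infty=1$ and
$\phi(s)=\kappa$. Put $\epsilon_k:=2^{-k}/20$ and
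$\nu_k:=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)^{\top}$. Then
$\nu_{k+1}=\nu_k-\nu_{k-1}$ and $\nu_k^{\top}\nu_{k+1}=\frac12$.

\medskip\noindent\emph{Directions.}
Write $b_k:=-\nu_{k+1}^{\top}d_k$, $\delta_k:=\nu_k^{\top}d_k$ and
$T_k:=b_k+\delta_k/4$. Choose $d_0$ with $b_0=\frac12$ and
$\delta_0=\epsilon_0/8$, and define
\[
d_{k+1}:=\nu_{k+1}+\lambda_kd_k,\qquad
\lambda_k:=\frac{\eta}{T_k}-(\eta-1)\frac{b_k}{T_k^2}.
\]
We claim that $b_k\ge\frac12$ and $0<\delta_k\le\epsilon_k/8$ for all $k$. If
this holds for $k$, then $q:=b_k/T_k\in(0,1)$ and $\lambda_k\ge1/T_k$. Moreover,
\[
\delta_{k+1}=1-\lambda_kb_k=(1-q)\big(1-(\eta-1)q\big),
\quad\text{so}\quad
0<\delta_{k+1}\le1-q=\frac{\delta_k}{4T_k}\le\frac{\delta_k}2 .
\]
Finally,
$b_{k+1}=-\frac12+\lambda_k(b_k+\delta_k)
=\frac12-\delta_{k+1}+\lambda_k\delta_k\ge\frac12$, which proves the claim.

\medskip\noindent\emph{Points.}
Let $g_k(x):=-\nu_k^{\top}x-1$, so that $g_{k+1}=g_k-g_{k-1}-1$. The common
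zeros $v_k$ of $g_{k-1}$ and $g_k$ run through the vertices of a regular hexagon
of side $2/\sqrt3$. We construct points with
\begin{equation}\label{pts}
g_k(x_k)=\epsilon_k,\qquad 0\le g_{k-1}(x_k)\le2\epsilon_k .
\end{equation}
Take any such $x_0$, and put $x_{k+1}:=x_k+\alpha_kd_k$, where
\[
\alpha_k:=\frac{\epsilon_{k+1}-g_{k+1}(x_k)}{b_k}
=\frac{1-\epsilon_k/2+g_{k-1}(x_k)}{b_k}\in(0,4].
\]
Then $g_{k+1}(x_{k+1})=\epsilon_{k+1}$ and
$g_k(x_{k+1})=\epsilon_k-\alpha_k\delta_k\in[\epsilon_{k+1},2\epsilon_{k+1}]$,
so \eqref{pts} persists. The identity
$\|x-v_k\|^2=\frac43(g_k^2-g_kg_{k-1}+g_{k-1}^2)(x)$ gives
$\|x_k-v_k\|\le2\epsilon_k$. Hence $x_k$ is interior to the closed disc $B_k$ of
radius $\frac14$ about $v_k$. These six discs are disjoint.

\medskip\noindent\emph{Objective.}
Read superscripts modulo $3$. On $B_k$, set
\[
f^k:=g_k\,e,\qquad
f^{k-1}:=\big(R+g_k+\tfrac34g_{k-1}\big)e,\qquad
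f^{k+1}:=(R+g_{k+1})\,e-\frac{\eta}{\kappa}\,g_{k+1}\,s .
\]
This prescription has period $6$ in $k$, so it is consistent. Take $R$ so large
that $f^{k\pm1}-f^k\in\operatorname{int}(K)$ on every $B_k$. Using cutoff
functions, extend the $f^i$ smoothly to $\R^2$ so that they equal $\|x\|^2e$
outside a large disc.

At $x_k$, only $f^k$ is minimal. Thus $h_k(x_k,d)=-\nu_k^{\top}d$, which gives
$u_k=\nu_k$ and $D_k=\delta_k>0$. The quantities that define $\beta_{k+1}$ are
\[
\cH_1=\eta,\qquad Y_{k+1}=\frac\eta\kappa,\qquad
\cH_2=b_k-\tfrac34\delta_k,\qquad \tH=b_k,\qquad \Delta_{k+1}=T_k .
\]
By the choice of $\eta$, formula \eqref{dir} gives $\beta_{k+1}=\lambda_k$.
Condition \eqref{armijo} holds because
$\epsilon_{k+1}\le\epsilon_k-\alpha_k\delta_k$, and \eqref{curv} holds because
$\cH_2>0$.

\medskip\noindent\emph{First iteration.}
It remains to arrange that $u_0=d_0$. By \eqref{pts}, some small disc about
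$x_0$ contains no other $x_k$. Put
$\tau:=(b_0-\frac34\delta_0+\|d_0\|^2)/T_0>0$, and modify the functions smoothly
inside that disc so that
\begin{gather*}
f^0(x_0)=(\epsilon_1+\alpha_0\|d_0\|^2)\,e,\qquad
f^{\pm1}(x_0)=f^0(x_0)+e,\\
Jf^0(x_0)=-e\,d_0^{\top},\qquad
Jf^1(x_0)=\Big(\frac{\tau\eta}{\kappa}s-e\Big)\nu_1^{\top}.
\end{gather*}
Now $u_0=d_0$ and $D_0=\|d_0\|^2$, and $\alpha_0$ satisfies \eqref{wolfe}. In
the formula for $\beta_1$, each of $\cH_1$, $Y_1$ and $\Delta_1$ is multiplied
by $\tau$, while $\tH$ is unchanged. So $\beta_1=\lambda_0$ still holds, and the
later iterations are unaffected.

The required properties of the $f^i$ and of $\cL$ follow because the $f^i$ are
smooth and equal $\|x\|^2e$ outside a compact set.
\end{proof}

\section{Conclusion}\label{s6}

We have proved global convergence of the Hager-Zhang method for \eqref{sop}
(Theorem~\ref{main}) from sufficient descent (Lemma~\ref{descent}) and a
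one-step potential estimate (Lemma~\ref{key}). The proof covers the range
$\mu>\kappa^2/4$, which cannot be enlarged for any cone or any choice of $e$
(Proposition~\ref{sharp}). Since Lemma~\ref{key} is a statement about sequences
only, it is also available for other methods with nonnegative parameters and
Property~$(*)$ (Remark~\ref{star}). A natural next step is to sum the potential
estimate over finitely many iterations and see what complexity bounds it yields.

\begin{thebibliography}{99}

\bibitem{BQT} Bouza, G., Quintana, E., Tammer, C.: A steepest descent method for
set optimization problems with set-valued mappings of finite cardinality.
J. Optim. Theory Appl. \textbf{190}, 711--743 (2021)

\bibitem{GRPY} Ghosh, D., Raushan, R., Peng, Z.-Y., Yao, J.-C.: Nonlinear
conjugate gradient methods for optimization of set-valued mappings of finite
cardinality. arXiv:2412.20168

\bibitem{GN} Gilbert, J.C., Nocedal, J.: Global convergence properties of
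conjugate gradient methods for optimization. SIAM J. Optim. \textbf{2}, 21--42
(1992)

\bibitem{GP} Gon\c{c}alves, M.L.N., Prudente, L.F.: On the extension of the
Hager-Zhang conjugate gradient method for vector optimization. Comput. Optim.
Appl. \textbf{76}, 889--916 (2020)

\bibitem{DS} Gra\~na Drummond, L.M., Svaiter, B.F.: A steepest descent method
for vector optimization. J. Comput. Appl. Math. \textbf{175}, 395--414 (2005)

\bibitem{HZ} Hager, W.W., Zhang, H.: A new conjugate gradient method with
guaranteed descent and an efficient line search. SIAM J. Optim. \textbf{16},
170--192 (2005)

\bibitem{Hu} Hu, Q., Zhu, L., Chen, Y.: Alternative extension of the Hager-Zhang
conjugate gradient method for vector optimization. Comput. Optim. Appl. (2024)

\bibitem{LP18} Lucambio P\'erez, L.R., Prudente, L.F.: Nonlinear conjugate
gradient methods for vector optimization. SIAM J. Optim. \textbf{28},
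2690--2720 (2018)

\bibitem{LP26} Lucambio P\'erez, L.R., Prudente, L.F.: On the Fletcher-Reeves
and Dai-Yuan conjugate gradient methods for vector optimization.
arXiv:2611.37617 (2026)

\bibitem{Powell} Powell, M.J.D.: Nonconvex minimization calculations and the
conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics
1066, pp. 122--141. Springer (1984)

\bibitem{RGP} Raushan, R., Ghosh, D., Peng, Z.-Y.: Hager-Zhang conjugate
gradient method for set optimization with set-valued objective map of finite
cardinality. arXiv:2607.13383 (2026)

\bibitem{Robust} Wolfe-type non-linear conjugate gradient methods for robust
multiobjective optimization. Preprint, arXiv:2612.08675 (2026)

\end{thebibliography}
\end{document}
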